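\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\BH}{BH}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A gap below the determinant bounds for matrices\\ over the roots of unity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a matrix of order $n$ over the third, fourth or sixth roots of unity, the standard determinant bound is that of Hadamard, of Barba, or of Munemasa and Nuñez Ponasso, according to the residue class of $n$. We prove that, for large $n$, a matrix which does not meet the relevant bound lies below it by a factor $1-c/n$, where $c>0$ is absolute. This improves the generalized Barba bound over the third and fourth roots, and its Ehlich-type refinement, at almost every order to which they apply. The same holds for the classical bounds of Barba and Ehlich for $\pm1$ matrices. The order $1/n$ is optimal: over each of the third, fourth and sixth roots we find infinitely many orders at which the bound cannot be met, but is approached within a factor $1-O(1/n)$.
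\end{abstract}

\section{Introduction}

Let $\mu_\ell$ be the group of $\ell$-th roots of unity, generated by $\zeta_\ell=e^{2\pi i/\ell}$, and put $\omega=\zeta_3$. Write $\mathcal M_\ell(n)$ for the set of $n\times n$ matrices over $\mu_\ell$, and
\[
\gamma_\ell(n)=\max\{|\det M|:M\in\mathcal M_\ell(n)\}.
\]
Hadamard's inequality gives $\gamma_\ell(n)\le n^{n/2}$. It is met exactly by the matrices with $MM^*=nI$, called $\BH(n,\ell)$ matrices. Extending results of Barba \cite{Barba} for $\ell=2$ and Cohn \cite{Cohn96} for $\ell=4$, Nuñez Ponasso \cite[Theorem 4]{NP} proved the \emph{generalized Barba bound}
\begin{equation}\label{eq-barba}
\gamma_\ell(n)^2\le(n+(n-1)\sigma)(n-\sigma)^{n-1},
\end{equation}
where $\sigma=\sigma_\ell(n)$ is the least modulus of a sum of $n$ elements of $\mu_\ell$. When $\sigma=0$, as happens for $\ell=6$ and every $n>1$, this is just Hadamard's inequality. Ehlich \cite{Ehlich} found a smaller bound for $\ell=2$ and $n\equiv3\pmod4$, and Munemasa and Nuñez Ponasso \cite{MN} recently found its analogue for $\ell=3$ and $n\equiv2\pmod 3$. We denote either bound by $\sqrt{\Delta_n}$, and recall its value in Section \ref{sec-ehlich}. To treat all the cases together, put
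\[
U_\ell(n)=\begin{cases}
n^{n/2}&\ell=2,\ 4\mid n;\quad \ell=3,\ 3\mid n;\quad \ell=4,\ 2\mid n;\quad \ell=6,\\
\sqrt{2n-1}\,(n-1)^{(n-1)/2}&\ell=2,\ n\equiv1\ (4);\quad \ell=3,\ n\equiv1\ (3);\quad\ell=4,\ 2\nmid n,\\
\sqrt{\Delta_n}&\ell=2,\ n\equiv3\ (4);\quad \ell=3,\ n\equiv2\ (3).
\end{cases}
\]
We call these the \emph{Hadamard}, \emph{Barba} and \emph{Ehlich} cases. Each bound comes from maximizing over candidate Gram matrices. By comparing the Gram matrix of the rows with that of the columns, we show that candidates just below the maximum never occur.

\begin{theorem}\label{thm-main}
There are absolute constants $c>0$ and $n_0$ with the following property. In each of the cases above, if $n\ge n_0$ and $M\in\mathcal M_\ell(n)$, then
\[
|\det M|=U_\ell(n)\qquad\text{or}\qquad|\det M|\le\Big(1-\frac cn\Big)U_\ell(n).
\]
\end{theorem}

The first alternative has arithmetic consequences. Hence, for $\ell=2,3,4$, we obtain $\gamma_\ell(n)\le(1-c/n)U_\ell(n)$ for all $n$ coprime to $\ell$ outside a set of density zero (Corollary \ref{cor-density}). The order of the gap cannot be increased, even for matrices of maximal determinant:

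\begin{theorem}\label{thm-sharp}
There is a constant $c'$ such that, for each $\ell\in\{3,4,6\}$, infinitely many $n$ satisfy
\[
\Big(1-\frac{c'}n\Big)U_\ell(n)\le\gamma_\ell(n)\le\Big(1-\frac cn\Big)U_\ell(n).
\]
\end{theorem}

The closest earlier work is that of Dong, Ó Catháin and Wang \cite{DOW}, who determine $\gamma_3(15)$ by means of the identity $(MM^*)M=M(M^*M)$, which is also our starting point. They bound $MM^*-nI$ from below in norm when $3\mid n$ and there is no $\BH(n,3)$. Our upper bounds overlap with theirs at those orders, and we claim no priority there. They also describe matrices within a factor $1-O(1/n)$ of Hadamard's bound, conditional on the existence of certain balanced weighing matrices, and realize them at $n=15$ and $51$. Theorem \ref{thm-sharp} supplies an unconditional infinite family. We do not compute $c$ or $n_0$ in the Barba and Ehlich cases, and our matching family for $\ell=3$ belongs to the Hadamard case.

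\begin{itemize}
\item[--] Section \ref{sec-general} gives a bound for every $\ell$ which stays below Hadamard's when $\sigma=0$, and an exact form of it for $\ell=2,3$. It then proves a rigidity result for pairs of Gram matrices, and settles the Barba case.
\item[--] Section \ref{sec-ehlich} proves a stability version of the bounds of Ehlich type, and completes the proof of Theorem \ref{thm-main}.
\item[--] Sections \ref{sec-third} and \ref{sec-fourth} contain the constructions for Theorem \ref{thm-sharp}.
\end{itemize}

We write $G=MM^*$ and $G'=M^*M$, so that $GM=MG'$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix, $X_i$ is row $i$ of $X$, and $\nu(X)$ is the number of non-zero entries of $X$. A \emph{norm} is an integer $|z|^2$ with $z\in\Z[\zeta_\ell]$. For $\ell=2,3$ we put $\kappa=|1-\zeta_\ell|^2$, which equals $4$ and $3$ respectively.

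\section{General upper bounds}\label{sec-general}

\subsection{Matrices that are not Hadamard}

For $x>-1$ let
\[
\psi(x)=x-\log(1+x)=x^2h(x),\qquad h(x)=\int_0^1\frac{t\,dt}{1+xt}.
\]
The function $h$ is strictly decreasing. Bounds for a determinant in terms of two moments of the spectrum are classical (cf.\ \cite[Lemma 3.1]{DOW}). We need one with a remainder.

\begin{lemma}\label{lem-moment}
Let $X$ be Hermitian with eigenvalues $x_1\ge\dots\ge x_n>-1$, and let $\rho=\|X\|$. Then
\[
\tr X-\log\det(I+X)\ge\psi(\rho)+\big(h(\rho/\sqrt2)-h(\rho)\big)\sum_{i\ge2}x_i^2 .
\]
\end{lemma}
\begin{proof}
The left side is $\sum x_i^2h(x_i)$. We have $\sum x_i^2=\rho^2$, so $x_1\le\rho$ and $x_i\le\rho/\sqrt2$ for $i\ge2$.
\end{proof}

The next argument is related to the lower bounds for trades in Hadamard matrices \cite{CES,OW}.

\begin{lemma}\label{lem-support}
Let $M$ be a matrix of order $n$ with entries of modulus $1$, and let $E=G-nI$ and $E'=G'-nI$. If $E\ne0$, then $\nu(E)\nu(E')\ge n^2$. In particular, if the non-zero entries of $E$ and $E'$ have modulus at least $\tau$, then $\|E\|^2\ge\tau^2n$.
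\end{lemma}
\begin{proof}
Let $S$ index the non-zero rows of $E$, and let $d$ be the least number of non-zero entries in such a row. Define $S'$ and $d'$ from $E'$. The orthogonal projection $\Pi$ onto the column space of $E$ is $p(E)$ for a polynomial $p$ with $p(0)=0$. Thus $\Pi M=Mp(E')$ vanishes outside the columns $S'$. Since $\Pi G=\Pi G\Pi=n\Pi+E$ and $E_{ii}=0$,
\[
\langle(\Pi M)_i,M_i\rangle=\|(\Pi M)_i\|^2=n\Pi_{ii}.
\]
The Cauchy--Schwarz inequality on $S'$ gives $n\Pi_{ii}\le|S'|$. Take a column $x$ of $E$ with $d$ non-zero entries, the largest in modulus being $x_i$. Then $\Pi_{ii}\ge|x_i|^2/\|x\|^2\ge1/d$, so $d|S'|\ge n$. Likewise $d'|S|\ge n$, and therefore $\nu(E)\nu(E')\ge d|S|\,d'|S'|\ge n^2$. Finally, $E$ and $E'$ have the same spectrum, so $\|E\|=\|E'\|$.
\end{proof}

\begin{theorem}\label{thm-all}
Let $\ell\ge2$, let $\tau$ be the least non-zero modulus of a sum of $n$ elements of $\mu_\ell$, and put $\rho=\tau/\sqrt n$. If $M\in\mathcal M_\ell(n)$ is not a $\BH(n,\ell)$, then
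\[
|\det M|^2\le(1+\rho)e^{-\rho}\,n^n .
\]
\end{theorem}
\begin{proof}
We may assume that $M$ is invertible. Apply Lemma \ref{lem-moment} to $X=E/n$, which has trace zero and satisfies $\|X\|\ge\rho$ by Lemma \ref{lem-support}.
\end{proof}

For $\ell=2,3,4,6$ we have $\tau\ge1$, and $(1+\rho)e^{-\rho}\le1-\rho^2/2+\rho^3/3$. So Theorem \ref{thm-main} holds in the Hadamard case with any $c<1/4$. For $\ell=2,3$ the gap can be found exactly.

\begin{theorem}\label{thm-exact}
Let $\ell\in\{2,3\}$, and let $n\ge12\kappa$ be a multiple of $\kappa$. If $M\in\mathcal M_\ell(n)$ is not a $\BH(n,\ell)$, then
\[
|\det M|\le|n-1+\zeta_\ell|\,n^{n/2-1}.
\]
Equality holds for any matrix obtained from a $\BH(n,\ell)$ by changing one entry.
\end{theorem}
\begin{proof}
Multiplying one entry of a $\BH(n,\ell)$ by $\zeta$ multiplies its determinant by $1+(\zeta-1)/n$, which gives the last assertion. With $z=\kappa/n^2$, we must show that $\det G/n^n\le1-(n-1)z$. We may assume that $\det G>0$.

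Suppose that $\|E\|^2\ge3\kappa n$. With $\rho=\sqrt{3\kappa/n}\le1/2$, Lemma \ref{lem-moment} gives $\det G/n^n\le1-\rho^2/3=1-nz$. So let $\|E\|^2<3\kappa n$.

Following \cite{DOW}, let the \emph{colour} of a row or column be the product of its entries. Since $\zeta_\ell^a\equiv1+a(\zeta_\ell-1)\pmod\kappa$, the inner product of two rows of equal colour is divisible by $\kappa$. For different colours it is a non-zero multiple of $1-\zeta_\ell$. By Lemma \ref{lem-support} with $\tau=\kappa$, after transposing if necessary, the rows do not all have the same colour. If each colour occurred at most $n-2$ times, then $\|E\|^2\ge4\kappa(n-2)\ge3\kappa n$. Hence exactly one row differs in colour from the rest, and
\[
G=\begin{bmatrix}n&v^*\\v&G_1\end{bmatrix},\qquad|v_i|^2\ge\kappa,\qquad G_1\equiv0\pmod\kappa .
\]
If $G_1=nI$, then $\det G=n^{n-2}(n^2-\|v\|^2)$ and we are done. Otherwise $G_1$ has an off-diagonal entry $g$, in position $(i,j)$ say, with $\kappa\le|g|\le n$. The corresponding principal $2\times2$ minor of $G_1-vv^*/n$ is at most
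\[
n^2-(|v_i|^2+|v_j|^2)(1-|g|/n)-|g|^2\le n^2\big(1-(2+\kappa')z\big),\qquad\kappa'=\kappa(1-2/n).
\]
The other diagonal entries are at most $n(1-z)$. Put $y=(n-1+\kappa')z$. Fischer's inequality gives $\det G/n^n\le e^{-y}\le1-y+y^2/2$. Since $(n+3)^2<2n(n-2)$, we have $y^2/2<\kappa'z$, and the result follows.
\end{proof}

\subsection{A gap below Barba's bound}

In the remaining cases the optimal Gram matrix is a scalar matrix plus a matrix of bounded rank. The following result takes the place of Lemma \ref{lem-support}. Given a partition of the indices into blocks, call a vector \emph{flat} if it is constant on each block.

\begin{proposition}\label{prop-rigid}
For every $K\ge1$ there is an $\varepsilon>0$ with the following property. Let $M$ be a matrix of order $n$ with entries of modulus $1$, and let
\[
G=mI+L+E,\qquad G'=mI+L'+E',
\]
where all the summands are Hermitian. Suppose that:
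\begin{enumerate}
\item[(i)] the eigenvalues of $G$ lie in $[n/K,Kn]$;
\item[(ii)] for some partition into blocks of size at least $n/K$, the rows and columns of $L$ are flat, $|L_{ij}|\le K$, and $\|Lx\|\ge n\|x\|/K$ for all flat $x$; and the same holds for $L'$ and a second partition;
\item[(iii)] the non-zero entries of $E$ and $E'$ have modulus at least $1$, and $\|E\|^2,\|E'\|^2\le\varepsilon n$.
\end{enumerate}
Then $E=E'=0$.
\end{proposition}
\begin{proof}
Implied constants depend only on $K$, and we take $\varepsilon<1/K$. From $GM=MG'$ we have
\begin{equation}\label{eq-inter}
LM+EM=ML'+ME'.
\end{equation}
Let $\Pi$ be the orthogonal projection onto the flat vectors of the second partition. The operator norm of $M$ is $O(\sqrt n)$, so each row of $LM$, $EM$ and $ME'$ has length $O(n)$. Hence so does each row of $ML'=M\Pi L'$, and (ii) gives $\|M_i\Pi\|=O(1)$ for all $i$.

By symmetry it suffices to rule out $E\ne0$. Define $S,S',d,d'$ as in Lemma \ref{lem-support}. By (iii), $\nu(E),\nu(E')\le\varepsilon n$. Let $x=E_j$ be a row with $d$ non-zero entries, and put $w=xM$. Then
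\[
\|w\|^2\ge n\|x\|^2/K,\qquad|w_k|^2\le d\|x\|^2,\qquad\|w\Pi\|=O(\sqrt d\,\|x\|)=O(\sqrt\varepsilon\,\|w\|).
\]
Choose $j_0\notin S$ in the block of $j$. Subtracting row $j_0$ of \eqref{eq-inter} from row $j$ gives
\[
w=f+g,\qquad f=(M_j-M_{j_0})L',\qquad g=(M_j-M_{j_0})E'.
\]
Here $f$ is flat. The vector $g$ is supported on $S'$, so $\|g\Pi\|\le\sqrt{K\varepsilon}\,\|g\|$. Thus $f=w\Pi-g\Pi$ has length $O(\sqrt\varepsilon)(\|w\|+\|f\|)$, and $\|f\|\le\|w\|/2$ if $\varepsilon$ is small. As $w$ agrees with $f$ outside $S'$,
\[
|S'|\,d\,\|x\|^2\ge\sum_{k\in S'}|w_k|^2\ge\frac34\|w\|^2\ge\frac{3n}{4K}\|x\|^2 .
\]
In particular $E'\ne0$, and the same argument for $M^*$ gives $|S|d'\ge3n/(4K)$. Therefore $\nu(E)\nu(E')\ge(3n/(4K))^2$, which is impossible when $\varepsilon<3/(4K)$.
\end{proof}

\begin{theorem}\label{thm-barba}
There is an $\varepsilon>0$ such that, in the Barba case and for large $n$, every $M\in\mathcal M_\ell(n)$ with $|\det M|^2\ge e^{-\varepsilon/n}(2n-1)(n-1)^{n-1}$ satisfies
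\[
G=G'=(n-1)I+J
\]
after its rows and columns are multiplied by suitable elements of $\mu_\ell$. In particular $M$ meets Barba's bound, and $2n-1$ is a norm.
\end{theorem}
\begin{proof}
Let $m=n-1$ and $A=G-mI$. Each entry of $A$ is congruent to $1$ modulo $1-\zeta_\ell$, so it lies in $\mu_\ell$ or has modulus at least $2$. Write $\det G=e^{-\delta}(2n-1)m^{n-1}$, where $0\le\delta\le\varepsilon/n$ by \eqref{eq-barba}.

Apply Lemma \ref{lem-moment} to $X=A/m$. The left side equals $\psi(n/m)+\delta$, and $\rho\ge n/m$. Since $\psi'\ge1/2$ on $[1,\infty)$, we find $\rho\le n/m+2\delta$, and then $\sum_{i\ge2}x_i^2=O(\delta)$. Consequently, for some vector $v$,
\[
\sum_{i,j}(|A_{ij}|-1)^2\le\|A\|^2-n^2=O(\delta n^2),\qquad\|A-vv^*\|^2=O(\delta n^2).
\]
Write $v_i=|v_i|\alpha_i$ with $|\alpha_i|=1$. As $|v_i\overline{v_j}-\alpha_i\overline{\alpha_j}|=\big||v_iv_j|-1\big|$, the two estimates give $\|A-\alpha\alpha^*\|^2=O(\delta n^2)$.

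Choose a column $j$ contributing $O(\delta n)$ to this sum, and rescale $\alpha$ so that $\alpha_j=1$. Put $\beta_i=A_{ij}$ if $A_{ij}\in\mu_\ell$, and $\beta_i=1$ otherwise. In both cases $|\beta_i-\alpha_i|\le2|A_{ij}-\alpha_i|$. Hence $\|\beta-\alpha\|^2=O(\delta n)$ and $\|A-\beta\beta^*\|^2=O(\delta n^2)$. After dividing row $i$ of $M$ by $\beta_i$, we have $G=mI+J+E$, where $E$ has entries in $\Z[\zeta_\ell]$ and $\|E\|^2=O(\varepsilon n)$. Scaling the columns does the same for $G'$ without changing $G$.

For small $\varepsilon$, Proposition \ref{prop-rigid} with $L=L'=J$ gives $G=G'=mI+J$. Then $JM=MJ$, so $M$ has a constant row sum $r$, and $n|r|^2=\one^*G'\one=n(2n-1)$.
\end{proof}

\section{A gap below the bounds of Ehlich type}\label{sec-ehlich}

In this section $(\ell,\kappa,s)$ is $(3,3,4)$ or $(2,4,7)$, and $n\equiv-1\pmod\kappa$. Put $\lambda=\kappa-1$ and $m=n-\lambda$. Let $\mathcal K_r$ be the finite set of positive-definite Hermitian matrices of order $r$ with diagonal entries $n$ and all entries in $-1+\kappa\Z[\zeta_\ell]$. An entry other than $-1$ has modulus at least $\lambda$. Let $\Delta_r$ be the largest determinant in $\mathcal K_r$.

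A \emph{block matrix} is a matrix $C=mI+\kappa B-J$, where $B$ is the $(0,1)$-matrix of an equivalence relation. At most one of its eigenvalues is less than $m$, so it is positive-definite if its determinant is positive. We use the following results of Ehlich \cite{Ehlich} and of Munemasa and Nuñez Ponasso \cite{MN}.
\begin{itemize}
\item[--] The rows of an invertible $M\in\mathcal M_\ell(n)$ can be multiplied by elements of $\mu_\ell$ so that $G\in\mathcal K_n$.
\item[--] A block matrix of order $n$ with block sizes $k_1,\dots,k_t$ has determinant $m^nF(x)$, where
\[
x_b=\frac{\kappa k_b}m,\qquad F(x)=\Big(1-\frac1\kappa\sum_b\frac{x_b}{1+x_b}\Big)\prod_b(1+x_b).
\]
\item[--] For large $n$, $\Delta_n$ is attained by the block matrix with $s$ blocks whose sizes differ by at most $1$.
\end{itemize}

Fix a small $\varepsilon\in(0,1/4]$, and let $n$ be large in terms of $\varepsilon$. Implied constants are absolute, and all terms $o(1)$ are uniform. Call $H\in\mathcal K_n$ \emph{good} if $\det H\ge e^{-\varepsilon/n}\Delta_n$. We shall turn a good matrix into a block matrix one row at a time, using Ehlich's operation of copying a row, and then retrace the steps. Stability theorems are derived from symmetrization in a similar spirit in extremal graph theory \cite{LPSS}.

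\subsection{Reduction to block matrices}

If $x_1+x_2$ and the other variables are fixed, then $F$ is an affine function of $x_1x_2$, with slope
\begin{equation}\label{eq-slope}
\Big(1-\frac2\kappa-\frac1\kappa\sum_{b>2}\frac{x_b}{1+x_b}\Big)\prod_{b>2}(1+x_b).
\end{equation}
The value of $F$ at $t$ coordinates equal to $\kappa/t$ is $f(t)=(\kappa/t)(1+\kappa/t)^{t-1}$. From $\log y\le(y-1/y)/2$ for $y\ge1$, we see that
\[
(\log f)'(t)=\log\Big(1+\frac\kappa t\Big)-\frac{\kappa+1}{t+\kappa}<0\qquad\text{for }t>\kappa^2/2 .
\]
Evaluating $f(1),\dots,f(8)$ then shows that $f(t)<f(s)$ for every positive integer $t\ne s$. Note that $\Delta_n/m^n\to f(s)$.

\begin{lemma}\label{lem-sizes}
In a good block matrix with $s$ blocks, each block has size $n/s+O(\sqrt{\varepsilon n})$.
\end{lemma}
\begin{proof}
We claim that the barycentre is the only maximum of $F$ on the simplex $x_1+\dots+x_s=\kappa$, $x_b\ge0$. Otherwise take another maximum with as few non-zero coordinates as possible. If two of these were unequal, the corresponding slope \eqref{eq-slope} would vanish, and we could merge them. So there are $t<s$ equal non-zero coordinates, contradicting $f(t)<f(s)$.

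By compactness, the block sizes are $(1+o(1))n/s$. At the barycentre the first factor of \eqref{eq-slope} is $1/21$ for $\ell=3$ and $1/22$ for $\ell=2$. Making $k_1$ and $k_2$ as equal as possible raises $k_1k_2$ by $\lfloor(k_1-k_2)^2/4\rfloor$, and raises the determinant by a factor of at most $e^{\varepsilon/n}$. So $(k_1-k_2)^2=O(\varepsilon n)$, and likewise for every pair of blocks.
\end{proof}

Two indices of $H\in\mathcal K_r$ are \emph{twins} if the corresponding rows of $H-mI$ are equal. The entry of $H$ between twins is $\lambda$.

\begin{lemma}\label{lem-row}
If $H=\left[\begin{smallmatrix}P&g\\g^*&n\end{smallmatrix}\right]$ is good, then $g^*P^{-1}g<\lambda$ and $\|g\|^2=O(n)$.
\end{lemma}
\begin{proof}
Write $\Delta_r/\Delta_{r-1}=m+\theta_r$, where $\Delta_0=1$ and $\theta_1=\lambda$, and suppose inductively that $\theta_r>0$. In a matrix attaining $\Delta_r$, the Schur complement at the last index is $m+\theta$ with $\theta\ge\theta_r$. Adjoining a twin of that index multiplies the determinant by $m+m\theta/(m+\theta)$. Hence $0<1/\theta_{r+1}\le1/\theta_r+1/m$, and so $\theta_n\ge1/2$. Therefore
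\[
n-g^*P^{-1}g=\frac{\det H}{\det P}\ge e^{-\varepsilon/n}\Big(m+\frac12\Big)>m .
\]
Lemma \ref{lem-moment} for $X=H/m-I$ gives $\|X\|=O(1)$. So the eigenvalues of $P$ are $O(n)$, and the second assertion follows from the first.
\end{proof}

A \emph{move} changes one row of a matrix in $\mathcal K_n$ and the corresponding column, so that the matrix stays in $\mathcal K_n$ and its determinant does not decrease.

\begin{lemma}\label{lem-path}
Every good matrix can be turned by moves into a block matrix with $s$ blocks.
\end{lemma}
\begin{proof}
Among the matrices reachable by moves, choose $H$ with the largest determinant and, subject to that, the most pairs of twins. Suppose that $i\ne j$ are not twins and that $H_{ij}\ne-1$. Let $R$ be the principal submatrix on the other indices, and let $g_i,g_j$ be columns $i,j$ restricted to those indices. Put $a=g_i^*R^{-1}g_i$ and $b=g_j^*R^{-1}g_j$. Deleting an index cannot decrease a Schur complement, so $a,b<\lambda$ by Lemma \ref{lem-row}. Also
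\[
|H_{ij}-g_i^*R^{-1}g_j|\ge\lambda-\sqrt{ab}\ge\sqrt{(\lambda-a)(\lambda-b)} .
\]
It follows that
\[
\det H/\det R\le(n-a)(n-b)-(\lambda-a)(\lambda-b)=m^2+m(\lambda-a)+m(\lambda-b).
\]
Replacing $j$ by a twin of $i$, or $i$ by a twin of $j$, gives matrices in $\mathcal K_n$ for which this quotient is $m^2+2m(\lambda-a)$ and $m^2+2m(\lambda-b)$ respectively. By maximality both have determinant $\det H$. Replacing the index whose twin class is no larger increases the number of pairs of twins, a contradiction. So $H$ is a block matrix, with $t$ blocks say.

Suppose that $k_1\ge k_2+2$. If the slope \eqref{eq-slope} is positive, transferring an index from the first block to the second raises the determinant. Otherwise the opposite transfer is a move that creates more pairs of twins. So the block sizes differ by at most $1$. The first factor of $F$ is now at most $1-n/(m+2\kappa n/t)=O(1/t)$, and the product is $O(1)$. Since $H$ is good, $t$ is bounded. Then $F=f(t)+o(1)$, which forces $t=s$.
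\end{proof}

\subsection{Stability}

In the next two lemmas, $C=mI+\kappa B-J$ is a block matrix of order $n$ or $n-1$ with $s$ blocks of size $(1+o(1))n/s$. Inverting $mI+\kappa B$ and applying the Sherman--Morrison formula gives
\begin{equation}\label{eq-inverse}
C^{-1}=\frac Im-\frac{\kappa uB-\eta J+o(1)}{m^2},\qquad u=\frac s{s+\kappa},\quad\eta=\frac{u^2}{1-u},
\end{equation}
where the error is entrywise. Here $(u,\eta)=(4/7,16/21)$ for $\ell=3$, and $(7/11,49/44)$ for $\ell=2$.

\begin{lemma}\label{lem-local}
If $C+E\in\mathcal K_n$ and $\|E\|^2\le n/1000$, then
\[
\log\det(C+E)\le\log\det C-\frac{\|E\|^2}{10n^2}.
\]
\end{lemma}
\begin{proof}
The matrix $X=C^{-1/2}EC^{-1/2}$ has $\|X\|=O(n^{-1/2})$, so
\[
\log\det(I+X)\le\tr X-(\tfrac12-o(1))\|X\|^2 .
\]
By \eqref{eq-inverse}, the off-diagonal entries of $C^{-1}$ have modulus at most $0.36\kappa/n^2$. The matrix $E$ has zero diagonal and entries in $\kappa\Z[\zeta_\ell]$, so $\tr X\le0.36\|E\|^2/n^2$.

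Let $\Pi$ be the projection onto the flat vectors. A column of $E$ has at most $n/1000$ non-zero entries, so $\|\Pi E\|^2\le(2s/1000)\|E\|^2$. Since $C$ acts as $m$ on the kernel of $\Pi$,
\[
m^2\|X\|^2\ge\|(I-\Pi)E(I-\Pi)\|^2\ge\|E\|^2-2\|\Pi E\|^2\ge0.97\|E\|^2 .
\]
These estimates give the result.
\end{proof}

Let $g^{(b)}$ be the vector equal to $\lambda$ on block $b$ and to $-1$ elsewhere. Bordering $C$ by $g^{(b)}$ adds an index to block $b$.

\begin{lemma}\label{lem-attach}
There is a constant $q_0$ such that $g^{(b)*}C^{-1}g^{(b)}=q_0+o(1)$ for all $b$. If $g$ has entries in $-1+\kappa\Z[\zeta_\ell]$, $\|g\|^2=O(n)$, and $g^*C^{-1}g\le q_0+2\varepsilon$, then $\|g-g^{(b)}\|^2=O(\varepsilon n)$ for some $b$.
\end{lemma}
\begin{proof}
Independently for each $b$, let $Y_b$ be a uniformly random entry of $g$ in block $b$. Let $V$ be the average of the $s$ variances, and put
\[
Q(y)=\frac us\sum_b|y_b|^2+\frac\eta{s^2}\Big|\sum_by_b\Big|^2 .
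\]
From \eqref{eq-inverse} and $\kappa u/s=1-u$ we obtain
\begin{equation}\label{eq-random}
g^*C^{-1}g+o(1)=V+Q(\mathbb EY)=\mathbb E\,Q(Y)+(1-u-\eta/s)V .
\end{equation}
The last coefficient is $5/21$ for $\ell=3$ and $9/44$ for $\ell=2$. Write $y_b=\kappa z_b-1$ with $z_b\in\Z[\zeta_\ell]$, and let $Z=\sum z_b$. Then
\[
Q(y)-\frac s\kappa=\frac{\kappa^2\|z\|^2+\kappa|Z|^2}{s+\kappa}-2\re Z .
\]
If $z$ is a standard basis vector, the right side is $-2/7$ or $-2/11$. Call such a $y$ \emph{standard}, and let $q_0=Q(y)$. The first assertion follows from \eqref{eq-random}.

For every other $z$ the right side is non-negative. This is immediate when $\|z\|\le1$, and when $\|z\|^2\ge2$ it is at least $2\kappa^2/(s+\kappa)-(s+\kappa)/\kappa>0$. So the hypothesis and \eqref{eq-random} imply that $V=O(\varepsilon)$, and that $Y$ is standard with probability $1-O(\varepsilon)\ge1/2$. The expected squared distance from $g$ to the flat vector with values $Y_b$ is $O(Vn)$. Hence some standard outcome is at squared distance $O(\varepsilon n)$.
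\end{proof}

\begin{proposition}\label{prop-stable}
If $\varepsilon$ is small enough, every good matrix $H$ satisfies $\|H-C\|^2\le10\varepsilon n$ for some good block matrix $C$ with $s$ blocks.
\end{proposition}
\begin{proof}
We induct on the number of moves in Lemma \ref{lem-path}. Suppose that a move at the last index takes $H=\left[\begin{smallmatrix}P&g\\g^*&n\end{smallmatrix}\right]$ to a matrix satisfying the conclusion. Then $\|P-C_0\|^2\le10\varepsilon n$ for a block matrix $C_0$ of order $n-1$, whose $s$ blocks have size $n/s+O(\sqrt n)$ by Lemma \ref{lem-sizes}. In particular $\|P^{-1}-C_0^{-1}\|=O(n^{-3/2})$.

Bordering $P$ by $g^{(1)}$ gives a matrix in $\mathcal K_n$ of determinant $(n-q_0+o(1))\det P$. As $H$ is good, $g^*P^{-1}g\le q_0+\varepsilon+o(1)$. Lemma \ref{lem-row} gives $\|g\|^2=O(n)$, so $g^*C_0^{-1}g\le q_0+2\varepsilon$. By Lemma \ref{lem-attach}, bordering $C_0$ by a suitable $g^{(b)}$ gives a block matrix $C\in\mathcal K_n$ with $\|H-C\|^2=O(\varepsilon n)$. For small $\varepsilon$, Lemma \ref{lem-local} applies, and
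\[
e^{-\varepsilon/n}\Delta_n\le\det H\le e^{-\|H-C\|^2/(10n^2)}\det C .
\]
So $C$ is good. Since $\det C\le\Delta_n$, we also have $\|H-C\|^2\le10\varepsilon n$.
\end{proof}

\begin{theorem}\label{thm-ehlich}
There is an $\varepsilon>0$ such that the following holds for large $n$. If $M\in\mathcal M_\ell(n)$ and $|\det M|^2\ge e^{-\varepsilon/n}\Delta_n$, then $|\det M|^2=\Delta_n$. Moreover $s$ divides $n$, and $\kappa n/s-\kappa+1$ is a norm.
\end{theorem}
\begin{proof}
Scale the rows and then the columns of $M$ so that $G,G'\in\mathcal K_n$. Both matrices are good, so Proposition \ref{prop-stable} applies to them. On flat vectors, $L=\kappa B-J$ has eigenvalues $(\kappa/s+o(1))n$ and $(\kappa/s-1+o(1))n$. Thus the hypotheses of Proposition \ref{prop-rigid} hold with an absolute $K$. For small $\varepsilon$ we conclude that $G=mI+L$ and $G'=mI+L'$ are block matrices with $s$ blocks.

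The ranges of $L$ and $L'$ are the two spaces of flat vectors. Since $LM=ML'$, both $M$ and $M^*$ send flat vectors to flat vectors. So the submatrix of $M$ on a row block of size $k$ and a column block of size $k'$ has a constant row sum $r$ and a constant column sum $r'$, with $kr=k'r'$. The operator norm of $M$ is $O(\sqrt n)$, so $r=O(\sqrt n)$. By Lemma \ref{lem-sizes},
\[
|r-r'|=|r|\,|k-k'|/k'=O(\sqrt\varepsilon)<1 .
\]
As $r,r'\in\Z[\zeta_\ell]$, we have $r=r'$. Hence $k=k'$ unless $r'=0$.

If $x,y$ are the indicator vectors of two different row blocks, then $x^*MM^*y\ne0$. So there is a column block on which both have non-zero column sums, and the two row blocks have equal size. Therefore $s\mid n$ and $\det G=\Delta_n$. The column blocks have equal size by symmetry. Finally, $\one$ spans the eigenspace of both $G$ and $G'$ for the eigenvalue $\kappa n/s-\lambda$. So $M$ has a constant row sum, whose squared modulus is this eigenvalue.
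\end{proof}

For $\ell=2$, arithmetic conditions for equality in Ehlich's bound were already found by Cohn \cite{Cohn00}. Theorem \ref{thm-main} follows from Theorems \ref{thm-all}, \ref{thm-barba} and \ref{thm-ehlich}.

\begin{corollary}\label{cor-density}
Let $\ell\in\{2,3,4\}$ and $\gcd(n,\ell)=1$, or let $\ell\in\{3,6\}$ and $n$ be odd. Then $\gamma_\ell(n)\le(1-c/n)U_\ell(n)$ for all such $n$ outside a set of density zero.
\end{corollary}
\begin{proof}
For large $n$, the equality $\gamma_\ell(n)=U_\ell(n)$ requires $2n-1$ to be a norm in the Barba case, and $\kappa n/s-\kappa+1$ to be a norm in the Ehlich case. In the Hadamard case it requires $n^n$ to be a norm, and hence $n$, since $n$ is odd. The integers of the forms $x^2$, $x^2+y^2$ and $x^2-xy+y^2$ have density zero.
\end{proof}

\section{Lower bounds for matrices over the third roots}\label{sec-third}

We now construct matrices within a factor $1-O(1/n)$ of Hadamard's bound, at orders where it cannot be met. The construction combines generalized Paley cores with Kharaghani's rank-one blocks \cite{Kh}, and with weighing matrices woven in the manner of Craigen \cite{Craigen}. We use two known facts, both recorded in \cite[Sections 3 and 4.1]{NP}.
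\begin{itemize}
\item[--] A $\BH(3\cdot2^t,3)$ exists for every $t\ge0$ (de Launey \cite{dL}).
\item[--] For $k=4^j$ and a cubic character $\chi$ of $\F_k$, the matrix $Q=(\chi(x-y))$ has zero diagonal and other entries in $\mu_3$, and satisfies $QQ^*=kI-J$ and $Q\one=0$.
\end{itemize}
Let $P_r$ be the cyclic shift matrix of order $r$, and fix a $\BH(81,3)$ matrix $H$.

\begin{lemma}\label{lem-tiles}
Let $k=4^j$ with $j\ge1$. There are matrices $X^{(0)},\dots,X^{(80)}$ of order $81^2k$ over $\mu_3\cup\{0\}$, whose supports partition the set of positions, such that $X^{(0)}=I_{81}\otimes Q\otimes H$ and
\[
X^{(a)}X^{(a)*}=\begin{cases}(81k+3)I&1\le a\le27,\\81kI&28\le a\le80.\end{cases}
\]
\end{lemma}
\begin{proof}
Let $g_0,\dots,g_5$ be the rows of a $\BH(6,3)$, and let $H'$ be a $\BH(3k/4,3)$. Then
\[
V=\Big(\sum_{a=0}^2P_3^a\otimes g_a^*g_{a+3}\Big)\otimes H'
\]
is a matrix of order $27k/2$ over $\mu_3$, with $V^2=0$ and $VV^*+V^*V=27kI$.

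Next consider the $\BH(3,3)$ matrices $T=(\omega^{(x-y)^2})$ and $D_\pm=(\omega^{\pm xy-x^2})$, indexed by $x,y\in\Z_3$. Completing the square gives $D_\pm T^*=-\sqrt{-3}\,(\omega^{\pm xy})$, so $(D_+T^*)^*=-D_-T^*$. For $1\le a\le80$ put
\[
W^{(a)}=P_{162}^a\otimes V\otimes D_++P_{162}^{-a}\otimes V^*\otimes D_-,\qquad Y=I_{162}\otimes I_{27k/2}\otimes T .
\]
Then $W^{(a)}W^{(a)*}=81kI$ and $YY^*=3I$, and $W^{(a)}Y^*$ is skew-Hermitian.

Identify the index set with $\Z_{162}\times\Z_{k/2}\times\Z_{27}\times\Z_3$. A \emph{cell} consists of the $81$ indices with given first two coordinates. Let $R$ be the permutation matrix that shifts the third coordinate. Define $X^{(a)}=R^a(W^{(a)}+Y)$ for $1\le a\le27$, and $X^{(a)}=W^{(a)}$ for $28\le a\le80$. These have the stated Gram matrices.

Both $W^{(a)}$ and $R^aW^{(a)}$ occupy exactly the positions whose first coordinates differ by $\pm a$. The matrices $R^aY$, $1\le a\le27$, cover once each position whose two indices lie in the same cell. The positions still uncovered join distinct cells whose first coordinates agree modulo $81$. Each of the $81$ residues accounts for $k$ cells. So, after a simultaneous reordering of rows and columns, these positions form the support of $I_{81}\otimes Q\otimes H$.
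\end{proof}

\begin{theorem}\label{thm-third}
Let $j\ge1$, $b=3^8$, $N=3^{12}4^j$ and $n=N+b$. There is an $M\in\mathcal M_3(n)$ with
\[
|\det M|^2=N^n(1+3b/N)^{N/3}=\big(1-O(1/n)\big)n^n .
\]
If $j\equiv3\pmod{10}$, there is no $\BH(n,6)$, and hence no $\BH(n,3)$.
\end{theorem}
\begin{proof}
Let $k=4^j$, and let $h_0,\dots,h_{80}$ be the rows of $H$. The matrices $h_a^*h_a/81$ are mutually orthogonal projections with sum $I$. Put
\[
A=\sum_{a=0}^{80}X^{(a)}\otimes h_a^*h_a,\qquad Z=H\otimes\one_k\otimes H\otimes h_0^*,\qquad M=\begin{bmatrix}A&Z\\Z^*&H\otimes H\end{bmatrix}.
\]
Here $A$ is $N\times N$ and $Z$ is $N\times b$, and all entries lie in $\mu_3$ by Lemma \ref{lem-tiles}. We have
\[
AZ=0,\qquad Z^*Z=NI,\qquad ZZ^*=81^2(I_{81}\otimes J_k\otimes I_{81})\otimes h_0^*h_0 .
\]
Since $X^{(0)}X^{(0)*}=81kI-81\,I_{81}\otimes J_k\otimes I_{81}$, Lemma \ref{lem-tiles} gives
\[
AA^*+ZZ^*=NI+3b\,\Pi,\qquad\Pi=\frac1{81}\sum_{a=1}^{27}I\otimes h_a^*h_a .
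\]
The matrix $\Pi$ is a projection of rank $N/3$, and $\Pi Z=0$. The upper right block of $MM^*$ is $Z(H\otimes H)^*$ and the lower right block is $nI$. So the Schur complement of the upper left block is $nI-bI=NI$, which gives the determinant. The estimate holds because
\[
n\log(1-b/n)+\frac N3\log(1+3b/N)=O(1/n).
\]
If $j\equiv3\pmod{10}$, then $n/b=81\cdot4^j+1\equiv10\pmod{25}$. As $n$ is odd, $5$ divides $n^n$ to an odd power, so $n^n$ is not a norm from $\Z[\omega]$.
\end{proof}

Together with Theorem \ref{thm-main}, this proves Theorem \ref{thm-sharp} for $\ell=3$ and $\ell=6$.

\section{Lower bounds for matrices over the fourth roots}\label{sec-fourth}

Our last family lies in the Barba case. It uses matrix-valued functions that are constant on the punctured lines of a plane, as in Dillon's partial spread construction \cite{Dillon}.

\begin{theorem}\label{thm-fourth}
Let $j\ge1$ and $n=4^{j+1}+1$. There is an $M\in\mathcal M_4(n)$ with
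\[
|\det M|^2=2(n-1)^n=\Big(1-\frac1{2n-1}\Big)U_4(n)^2 .
\]
If $3\nmid j$, then $2n-1$ is not a sum of two squares.
\end{theorem}
\begin{proof}
Let $C=\left[\begin{smallmatrix}1&i\\i&1\end{smallmatrix}\right]$ and $T=\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$. The three $\BH(4,4)$ matrices
\[
\begin{bmatrix}C&C\\C&-C\end{bmatrix},\quad\begin{bmatrix}J&T\\T&J\end{bmatrix},\quad\begin{bmatrix}-J&-T\\-T&iJ\end{bmatrix}\qquad\text{have sum}\qquad S=\begin{bmatrix}C&C\\C&iC^*\end{bmatrix}.
\]
The entries of $S$ lie in $\mu_4$. With $v=(1,1,-1,-1)^\intercal$, we have $SS^*=4I+J-vv^*$ and $Sv=0$.

Let $q=2^j$. Assign a matrix $H_\Lambda$ to each of the $q+1$ lines $\Lambda$ through the origin of $\F_q^2$. Three lines receive the matrices above, and the other $q-2$ receive a fixed $\BH(4,4)$ and its negative equally often, so that $\sum H_\Lambda=S$. Let $B_\Lambda$ be the $(0,1)$-matrix of the relation $x-y\in\Lambda$ on $\F_q^2$. Then $B_\Lambda^2=qB_\Lambda$, $B_\Lambda B_{\Lambda'}=J$ for $\Lambda\ne\Lambda'$, and $\sum B_\Lambda=qI+J$.

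The matrix $A=\sum B_\Lambda\otimes H_\Lambda$ has order $N=4q^2=n-1$. Its diagonal blocks equal $S$, and each other block is some $H_\Lambda$, so its entries lie in $\mu_4$. With $z=\one\otimes v$, we have $Az=q\,\one\otimes Sv=0$ and
\[
AA^*=(q^2I-J)\otimes4I+J\otimes SS^*=NI+J-zz^* .
\]
Therefore
\[
M=\begin{bmatrix}A&z\\z^*&1\end{bmatrix}\qquad\text{satisfies}\qquad MM^*=\begin{bmatrix}NI+J&z\\z^*&N+1\end{bmatrix}.
\]
Since $z$ is orthogonal to $\one$, the Schur complement at the last index is $N$. So $|\det M|^2=2N^{N+1}$. Finally, when $3\nmid j$, the number $2n-1=2^{2j+3}+1$ is divisible by $3$ but not by $9$.
\end{proof}

Together with Theorem \ref{thm-barba}, this completes the proof of Theorem \ref{thm-sharp}. Real matrices approaching the Ehlich--Wojtas bound at a comparable rate were constructed by Momihara, Suda and Xiang; see \cite[Section 5.2]{EKLO}.

\begin{example}
For $j=1$ we obtain $\gamma_4(17)^2\ge2^{69}$. The ratio of this determinant to Barba's bound is $\sqrt{32/33}>0.98$, whereas the record listed in \cite{NP} has ratio $0.93$.
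\end{example}

\end{document}
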